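# A Strong Law for Turnbull's Weights in Regression Models with Double Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares regression with a doubly censored response weights each exact observation by the inverse of an estimated probability of being observed. We ask whether these weights can replace the true ones when that probability is not bounded away from zero and the variables are unbounded. If the weights come from the nonparametric maximum likelihood estimator, they can, under every continuous independent censoring law. The ratio of an estimated weight to the true one has a distribution-free exponential tail, uniformly in the sample size. Weighted averages of every integrable function converge almost surely and in mean. This extends the strong law of Stute and Wang to double censoring, and gives strong consistency of least squares without a positivity bound. In contrast, for every unbounded continuous lifetime there is a censoring law under which the mean of the maximum likelihood estimator itself is almost surely unbounded.

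**Keywords:** Regression function, least squares, double censoring, self-consistency, strong law of large numbers.

**Contents.** 1. Introduction. 2. Framework of the Study. 3. Least Squares Estimation. 4. Consistency of the Estimator. 5. Counterexamples. 6. Conclusion.

## 1. Introduction

Least squares estimates the regression function $\mathcal R(x)=\mathbb E(Y\mid X=x)$ by minimizing a sample average, so its consistency rests on a law of large numbers. When $Y$ is censored, the average is taken over the exact observations, with weights that depend on the whole sample.

For right censoring the required law is known. Stute and Wang [13] proved in 1993 that the Kaplan–Meier integral of every integrable function converges, and Stute [12] added covariates. Their proofs use the product formula to build a reverse supermartingale. He and Yang [4] obtained an analogue for truncated data in 1998.

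Under double censoring, $Y$ is seen only when it falls in a random window $(L,R]$. The self-consistent estimator of Turnbull [14] is then defined implicitly, and it need not be unique; see Mykland and Ren [9]. Chang and Yang [1] and Gu and Zhang [2] proved uniform strong consistency when $K(t)=\mathbb P(L<t\le R)$ is positive throughout the range of $Y$. This does not control unbounded integrands. Shen [11] studied an inverse-probability-weighted form of the estimator. Zhang and Li [15] and Ren and Gu [10] treated linear regression by other methods.

Laroussi and Boustila [6] recently used Turnbull's weights in nonparametric least squares, a counterpart of the right-censored theory of Kohler, Máthé and Pintér [5]. Their consistency theorem assumes a bounded response and $\inf K>0$. The second assumption fails, for instance, whenever $Y$ is a lifetime with support starting at $0$ and $L\ge0$ is continuous.

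Their estimator uses only the mass that Turnbull's estimator puts on the exact observations, and discards the rest. We ask whether this part obeys a strong law under integrability alone. It does, provided the self-consistent solution maximizes the likelihood (Theorem 4.2). The function $K$ may tend to zero at any rate, and may vanish on intervals inside the support of $Y$. To our knowledge, no such law was available under double censoring.

The main step is a distribution-free bound for the weights (Theorem 4.1), and Theorem 4.3 gives the application to least squares. Theorem 5.1 shows that the law fails if the discarded mass is restored, or if an arbitrary self-consistent solution is used.

## 2. Framework of the Study

Let $X$ take values in $\mathbb R^d$ and let $Y,L,R$ be real. We observe independent copies $(X_i,Z_i,A_i)$ of $(X,Z,A)$, where

$$Z=\max(L,\min(Y,R)),\qquad A=\begin{cases}0&\text{if }L<Y\le R,\\ 1&\text{if }Y>R,\\ 2&\text{if }Y\le L.\end{cases}$$

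We write $F,F_L,F_R$ for the distribution functions of $Y,L,R$ and for the corresponding measures. The survival functions are $S,S_L,S_R$. The assumptions are as follows.

- **$C_1$:** $L\le R$, the pair $(L,R)$ is independent of $Y$, and $F,F_L,F_R$ are continuous.
- **$C_2$:** $\mathbb P(A=0\mid X,Y)=K(Y)$.

Under $C_1$, the function $K=S_R-S_L$ is continuous and the $Z_i$ are almost surely distinct. Condition $C_2$ is the analogue of the condition in [12]. It holds when $(L,R)$ is independent of $(X,Y)$.

The true weight is $w=\mathbb 1_{\{A=0\}}/K(Z)$. Under $C_2$,

$$\mathbb E[w\,\varphi(X,Z)]=\mathbb E\big[\varphi(X,Y)\mathbb 1_{\{K(Y)>0\}}\big].\tag{2.1}$$

The proof in [6] also uses this identity. Independence given $X$, the assumption stated there, does not by itself imply it, since the weights ignore $X$.

Throughout, $C$ and $c$ denote positive universal constants that may change from line to line.

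## 3. Least Squares Estimation

Let $I_i$ be $\{Z_i\}$, $(Z_i,\infty)$ or $(-\infty,Z_i]$ according as $A_i=0$, $1$ or $2$. For a probability measure $G$ with all $G(I_i)>0$, put

$$D(t)=\sum_{i=1}^n\frac{\mathbb 1_{\{t\in I_i\}}}{G(I_i)},\qquad k(t)=n-\sum_{A_i\ne0}\frac{\mathbb 1_{\{t\in I_i\}}}{G(I_i)}.$$

The measure $G$ is *self-consistent* if $G=n^{-1}\sum_iG(\,\cdot\mid I_i)$, that is, if $D=n$ holds $G$-almost everywhere. In that case $G\{Z_i\}=1/k(Z_i)$ whenever $A_i=0$. Away from the censored observations, $k/n$ is the function $\hat S_R-\hat S_L$ of [6]. The weights of that paper are therefore

$$\hat w_{i,n}=\frac{\mathbb 1_{\{A_i=0\}}}{\hat S_R(Z_i)-\hat S_L(Z_i)}=n\,G\{Z_i\}\,\mathbb 1_{\{A_i=0\}}.$$

For a class of functions $\mathcal F_n$, the regression estimator is

$$\hat r_n\in\arg\min_{f\in\mathcal F_n}\mathcal L_n(f),\qquad \mathcal L_n(f)=\frac1n\sum_{i=1}^n\hat w_{i,n}(Z_i-f(X_i))^2.$$

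A *nonparametric maximum likelihood estimator* (NPMLE) maximizes $\prod_iG(I_i)$. One exists by compactness. The numbers $G(I_i)$, and hence the weights, are unique by strict concavity of the logarithm. Differentiating along $(1-\varepsilon)G+\varepsilon\delta_t$ gives

$$D(t)\le n,\quad\text{hence}\quad k(t)\ge0,\qquad\text{for all }t.\tag{3.1}$$

Since $\int D\,dG=n$, an NPMLE is self-consistent. **Unless stated otherwise, the weights are those of an NPMLE $G_n$.**

An atom at a censored observation can be moved slightly to the left without changing any $G(I_i)$. In Section 4 we assume this has been done. The reflection $t\mapsto-t$, which exchanges types 1 and 2, then maps NPMLEs to NPMLEs.

## 4. Consistency of the Estimator

### 4.1. A bound for the weights

**Theorem 4.1.** *Assume $C_1$. Almost surely on $\{A_1=0\}$, for all $z>0$,*

$$\mathbb P\Big(\sup_{n\ge1}\frac{\hat w_{1,n}}{w_1}>z\ \Big|\ X_1,Z_1,A_1\Big)\le Ce^{-cz}.$$

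The idea is that two errors reinforce each other. If $K$ is underestimated and $S$ overestimated at some point, both errors persist as we move to the left, until a constraint is violated. Sign arguments for the limiting equations appear in [2]. Here we need a quantitative version for the sample equations.

**Proof.** There are six steps.

**First step: reduction to one side.** Let $\tau_1<\tau_2<\cdots$ be the arrival times of a unit-rate Poisson process independent of the data. The *sample at time $s$* consists of the observations with $\tau_i\le s$. Let $\Pi_a^s$ be the counting measure of its $Z_i$ of type $A_i=a$. These are independent Poisson measures with intensities $s\nu_a$, where

$$d\nu_0=K\,dF,\qquad d\nu_1=S\,dF_R,\qquad d\nu_2=F\,dF_L.$$

A *completion at $(s,t)$* is an NPMLE $G$ of any finite sample without ties that agrees on $(-\infty,t)$ with the sample at time $s$. For a completion, with its function $k$, put

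$$g(u)=G[u,\infty),\qquad \alpha=K-k/s,\qquad \beta=g-S.$$

By (3.1) and $g\le1$,

$$\alpha\le K,\qquad\beta\le F.\tag{4.1}$$

Define

$$W^-(t)=\sup\ sK(t)\,\beta(t)^+\,\mathbb 1_{\{\alpha(t)>K(t)/2\}},$$

where the supremum is over all $s>0$ and all completions at $(s,t)$. This variable depends only on the Poisson points with $Z_i<t$.

It is jointly measurable in $t$ and these points. Indeed, the set of possible pairs $(k(t),g(t))$ depends only on the ordered list of types to the left of $t$. For a given list, the supremum over completions is lower semicontinuous in $(s,K(t),S(t))$, so rational $s$ suffice.

Define $W^+(t)$ by reflection, and put $W=2+W^-+W^+$. Let $G$ be an NPMLE of a sample that has an exact observation at $t$ and agrees elsewhere with the sample at time $s$. Then

$$sK(t)\,G\{t\}\le W(t).\tag{4.2}$$

If $k(t)\ge sK(t)/2$, this holds because $G\{t\}=1/k(t)$. Otherwise it follows from

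$$G\{t\}=\big(G[t,\infty)-S(t)\big)+\big(G(-\infty,t]-F(t)\big).$$

The next four steps prove that, for every $t$ and $z>0$,

$$\mathbb P(W^\pm(t)>z)\le Ce^{-cz}.\tag{4.3}$$

By symmetry it suffices to treat $W^-$. Probabilities of events involving completions may be read as outer probabilities.

**Second step: a comparison principle.** For a completion at $(s,v)$ and $u\le v$, the definitions give

$$\begin{aligned}
\alpha(u)&=\alpha(v)+(F_R-F_L)[u,v)-\frac1s\int_{[u,v)}\frac{d\Pi_1^s}{g}+\frac1s\int_{[u,v)}\frac{d\Pi_2^s}{1-g},\\
\beta(u)&\ge\beta(v)+\int_{[u,v)}\frac{d\Pi_0^s}{k}-F[u,v).
\end{aligned}\tag{4.4}$$

We replace the random integrands by deterministic ones. Let

$$h(x,p)=\frac{x+2p}{x(x+p)}\quad(x\ge p>0),\qquad h(x,p)=\frac1{x-p}\quad(x\ge0>p).$$

In both cases $h(x,p)\le1/(x-p)$ for $x>p$. Fix $\eta>0$ and nonzero levels $p,q$, at least one of them positive. Put

$$h_0=h(K,p),\qquad h_1=\frac1{\max(S+q,\eta)},\qquad h_2=h(F,q),$$

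$$\begin{aligned}
\mathcal A_q(u)&=(F_R-F_L)[u,v)-\frac1s\int_{[u,v)}h_1\,d\Pi_1^s+\frac1s\int_{[u,v)}h_2\,d\Pi_2^s,\\
\mathcal B_p(u)&=\frac1s\int_{[u,v)}h_0\,d\Pi_0^s-F[u,v).
\end{aligned}$$

Let $\sigma$ be the largest $u\le v$ with $K(u)\le p$ or $F(u)\le q$. It is finite and deterministic. We only consider completions with $\alpha(v)>p$, $\beta(v)>q$ and $g(v)\ge\eta$. If one exists, then $\sigma<v$ by (4.1), and $K\ge p$ and $F\ge q$ on $[\sigma,v]$.

*Comparison principle. Let $-\infty\le u_0<v$. Suppose that*

$$\alpha(v)+\mathcal A_q>p\quad\text{and}\quad\beta(v)+\mathcal B_p>q\qquad\text{on }[\max(u_0,\sigma),v].\tag{4.5}$$

*Then $u_0>\sigma$, and*

$$\alpha(u_0)\ge\alpha(v)+\mathcal A_q(u_0),\qquad\beta(u_0)\ge\beta(v)+\mathcal B_p(u_0).$$

To prove it, go through the observations $\zeta\in[\max(u_0,\sigma),v)$ from right to left. We show by induction that $s/k\ge h_0$, $1/g\le h_1$ or $1/(1-g)\ge h_2$ at $\zeta$, according as its type is 0, 1 or 2.

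- If $\zeta$ is exact, the first line of (4.4) at $u=\zeta$ involves only observations already treated. So $\alpha(\zeta)>p$. Thus $0<k(\zeta)/s<K(\zeta)-p$, which gives the claim.
- If $\zeta$ is censored, the second line involves only observations already treated. So $\beta(\zeta)>q$. Thus $g(\zeta)\ge\max(S(\zeta)+q,\eta)$ and $1-g(\zeta)<F(\zeta)-q$, which give the claim.

Consequently $\alpha\ge\alpha(v)+\mathcal A_q>p$ and $\beta\ge\beta(v)+\mathcal B_p>q$ on the whole interval. By (4.1) the interval cannot contain $\sigma$. This proves the principle.

**Third step: deviation bounds.** Fix $N>0$, an interval $[u_1,v]$, and deterministic functions $f_0,f_1,f_2$ on it with $|f_a|\le1$. Put

$$M(s,u)=\sum_a\int_{[u,v)}f_a\,d(\Pi_a^s-s\nu_a),\qquad V(u)=N\sum_a\int_{[u,v)}f_a^2\,d\nu_a.$$

For $\theta\ge0$, the process $e^{\theta M/2}$ is a submartingale as $u$ decreases, and its supremum over $u$ is a submartingale in $s$. Apply Doob's $L^2$ inequality twice, as in Cairoli's inequality, and then the Poisson exponential formula. This gives

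$$\mathbb P\Big(\sup_{s\le2N,\ u_1\le u\le v}M(s,u)\ge z\Big)\le16\exp\{-\theta z+2V(u_1)(e^\theta-1-\theta)\}.\tag{4.6}$$

On the range where $8(j-1)z\le V(u)<8jz$, the inequality $M>V/8+z$ forces $M>jz$. By (4.6) with $\theta=1/32$, this has probability at most $16e^{-jz/64}$. Summing over $j\ge1$,

$$\mathbb P\big(M(s,u)>V(u)/8+z\text{ for some }s\le2N,\ u\in[u_1,v]\big)\le Ce^{-cz}.\tag{4.7}$$

For $\xi,\eta>0$ define the measures

$$da_\eta=\frac{\eta\,dF_R}{S+\eta}+\frac{\eta\,dF_L}{F+\eta},\qquad db_\xi=\frac{\xi\,dF}{K+\xi}.$$

Outside an event of probability $Ce^{-cz}$, the following hold for all $s\in[N,2N]$ and $u\in[u_1,v]$:

$$\mathcal A_\eta(u)\ge\tfrac12a_\eta[u,v)-\frac z{N\eta},\quad\text{provided }F\ge\eta\text{ on }[u_1,v];\tag{4.8}$$

$$\mathcal B_\xi(u)\ge\tfrac12b_\xi[u,v)-\frac z{N\xi},\quad\text{provided }K\ge\xi\text{ on }[u_1,v];\tag{4.9}$$

$$\mathcal B_{-\xi}(u)\ge-\tfrac32b_\xi[u,v)-\frac z{N\xi}.\tag{4.10}$$

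Indeed, the three means are $a_\eta[u,v)$, $b_\xi[u,v)$ and $-b_\xi[u,v)$. On the domain of $h$,

$$|p|\,h(x,p)\le2,\qquad x\,h(x,p)^2\le\frac8{x+|p|}.$$

For (4.9) and (4.10), take $(f_0,f_1,f_2)=(-\xi h_0/2,0,0)$, so that $V(u)\le2N\xi\,b_\xi[u,v)$. For (4.8), note that $h_1=h(S,-\eta)$ and take $(0,\eta h_1/2,-\eta h_2/2)$, so that $V(u)\le2N\eta\,a_\eta[u,v)$. In each case apply (4.7) with $z/2$.

**Fourth step: one range of sample sizes.** Let $E(N,v,\xi,\eta)$ be the event that, for some $s\in[N,2N]$, some completion at $(s,v)$ has $\alpha(v)\ge3\xi$ and $\beta(v)\ge3\eta$. Such a completion also has $g(v)\ge\eta$. We claim that

$$\mathbb P\big(E(N,v,\xi,\eta)\big)\le Ce^{-cN\xi\eta}.\tag{4.11}$$

Take $(p,q)=(\xi,\eta)$ and $u_0=-\infty$. If (4.8) and (4.9) hold on $[\sigma,v]$ with $z=N\xi\eta$, such a completion satisfies (4.5). The comparison principle then gives $-\infty>\sigma$, which is impossible. This proves (4.11).

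**Fifth step: all sample sizes together.** At a fixed value of $N\xi\eta$, the bound (4.11) is not summable over dyadic $N$. We show that it can be improved for all but a few $N$, by letting one of the two levels be negative.

If $K(t)=0$ then $W^-(t)=0$, so let $K(t)>0$. For $N\in\{2^j:j\in\mathbb Z\}$ put

$$\xi=\frac{K(t)}6,\qquad\eta=\eta_N=\frac{10}{N\xi},\qquad P_N=\mathbb P\big(E(N,t,\xi,\eta)\big).$$

We claim that for every $\lambda\ge1$,

$$P_N\le C\lambda^{-10}\quad\text{for all but at most }C\lambda^4\text{ values of }N.\tag{4.12}$$

Call $\eta$ *slow* if there is $u<t$ with

$$b_\xi[u,t)=\frac\eta{3\lambda},\qquad F(u)>\eta,\qquad a_\eta[u,t)<4\lambda\xi.\tag{4.13}$$

In both cases below we take $v=t$ and a completion realizing $E(N,t,\xi,\eta)$.

*1. Values that are not slow.* Take $(p,q)=(-\lambda\xi,\eta)$. Let $u_0$ be the largest solution of $b_\xi[u,t)=\eta/(3\lambda)$, or $-\infty$ if there is none. Use (4.8), and (4.10) with $\lambda\xi$ in place of $\xi$, both with $z=10\lambda$. Since $b_{\lambda\xi}\le\lambda b_\xi$, outside an event of probability $Ce^{-c\lambda}$ we have, on $[\max(u_0,\sigma),t]$,

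$$\alpha(t)+\mathcal A_\eta(u)\ge3\xi+\tfrac12a_\eta[u,t)-\lambda\xi,\qquad\beta(t)+\mathcal B_{-\lambda\xi}(u)\ge\tfrac32\eta.$$

So (4.5) holds. Hence $u_0>\sigma$ and $F(u_0)>\eta$. As $\eta$ is not slow, $a_\eta[u_0,t)\ge4\lambda\xi$. It follows that $\alpha(u_0)\ge\lambda\xi$ and $\beta(u_0)\ge\eta$, so $E(N,u_0,\lambda\xi/3,\eta/3)$ occurs. By (4.11), $P_N\le Ce^{-c\lambda}$.

*2. Slow values.* These are less than 1. If there are any, let $\eta_*$ be the largest, and let $u_*$ satisfy (4.13) for it. For $\eta\le\eta_*$ put

$$d_\eta=\int_{[u_*,t)}\min\Big(\frac S\eta,\frac\eta S\Big)dF_R+\int_{[u_*,t)}\frac\eta F\,dF_L.$$

Summed over $\eta=\eta_*,\eta_*/2,\dots$, the first integrand is at most $\min(4,2\eta_*/S)$ and the second is $2\eta_*/F$. Since $F>\eta_*$ on $[u_*,t]$,

$$\sum_{\eta\le\eta_*}d_\eta\le8a_{\eta_*}[u_*,t)<32\lambda\xi.$$

So all but $C\lambda^4$ of the values $\eta\le\eta_*$ satisfy

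$$d_\eta\le\frac\xi{8\lambda^3}\qquad\text{and}\qquad\eta\le\frac{\eta_*}{12\lambda^2}.$$

Fix such a value. The second inequality says that $b_\xi[u_*,t)\ge4\lambda\eta$.

Take $(p,q)=(\xi,-\lambda\eta)$ and $u_0=u_*$. Now $h_1\le\min(1/\eta,2\lambda/S)$ and $Sh_1-1\le\lambda\eta h_1$, while $Sh_1\le1$ if $S\le\eta$. Therefore

$$Sh_1-1\le2\lambda^2\min\Big(\frac S\eta,\frac\eta S\Big),\qquad S(\eta h_1)^2\le4\lambda^2\eta\min\Big(\frac S\eta,\frac\eta S\Big).$$

Also $1-Fh_2\le\lambda\eta/F$ and $F(\eta h_2)^2\le\eta^2/F$. Hence on $[u_*,t]$,

$$\mathbb E\mathcal A_q\ge-2\lambda^2d_\eta\ge-\xi/4.$$

With $(f_0,f_1,f_2)=(0,\eta h_1,-\eta h_2)$ we have $M=-s\eta(\mathcal A_q-\mathbb E\mathcal A_q)$ and $V(u_*)\le4\lambda^2N\eta d_\eta\le5/\lambda$. Apply (4.6) with $z=10$ and $\theta=\log\lambda$. Outside an event of probability $16e^{10}\lambda^{-10}$, it gives $\mathcal A_q\ge-5\xi/4$ for all $s\in[N,2N]$.

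Combine this with (4.9) for $z=10\lambda$. Outside an event of probability $C\lambda^{-10}$ we have, on $[\max(u_*,\sigma),t]$,

$$\alpha(t)+\mathcal A_q(u)>\xi,\qquad\beta(t)+\mathcal B_\xi(u)\ge3\eta+\tfrac12b_\xi[u,t)-\lambda\eta.$$

Again (4.5) holds, and it gives $\alpha(u_*)\ge\xi$ and $\beta(u_*)\ge\lambda\eta$. So $E(N,u_*,\xi/3,\lambda\eta/3)$ occurs, and (4.11) completes the proof of (4.12).

Taking $\lambda=2^j$ in (4.12) and grouping the $P_N$ by size, we get

$$\sum_NP_N^{1/2}\le C\sum_{j\ge0}2^{4j}2^{-5j}\le C.$$

If $W^-(t)>z\ge360$, then $E(N,t,\xi,z/(36N\xi))$ occurs for some dyadic $N$. This event has probability at most $P_N$, and also at most $Ce^{-cz}$ by (4.11). Taking the geometric mean of the two bounds and summing over $N$ proves (4.3).

**Sixth step: removing the Poisson times.** Condition on the first observation, with $A_1=0$ and $Z_1=t$, and build the Poisson process from the others. Letting $s\uparrow\tau_n$ in (4.2) gives

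$$\frac{\hat w_{1,n}}{w_1}=nK(t)G_n\{t\}\le\frac n{\tau_n}W(t).$$

The event $\{\tau_n\ge n/2\text{ for all }n\}$ is independent of the data and has a universal probability $c_0>0$. So the probability in the theorem is at most $c_0^{-1}\mathbb P(W(t)>z/2)$, and (4.3) applies. $\square$

### 4.2. The strong law

**Theorem 4.2.** *Assume $C_1$, and let $\mathbb E[w|\varphi(X,Z)|]<\infty$. Then, almost surely and in mean,*

$$\frac1n\sum_{i=1}^n|\hat w_{i,n}-w_i|\,|\varphi(X_i,Z_i)|\longrightarrow0.\tag{4.14}$$

*In particular, if $C_2$ also holds and $\mathbb E|\varphi(X,Y)|<\infty$, then, almost surely and in mean,*

$$\frac1n\sum_{i=1}^n\hat w_{i,n}\varphi(X_i,Z_i)\longrightarrow\mathbb E\big[\varphi(X,Y)\mathbb 1_{\{K(Y)>0\}}\big].$$

When no left censoring occurs, the last statement is the strong law of [12, 13] for continuous distributions.

**Proof.** There are three steps.

**First step: most ratios are close to one.** We show that

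$$\frac1n\sum_{i\le n,\ A_i=0}\Big|\frac{\hat w_{i,n}}{w_i}-1\Big|\to0\quad\text{a.s.}\tag{4.15}$$

We use the familiar device of comparing the NPMLE with an oracle estimator that has atoms at the same points; see, for example, Murphy [8]. Let

$$H_n=\frac1n\sum_{i=1}^nw_i\delta_{Z_i}+F(\,\cdot\cap\{K=0\}),\qquad\rho_i=\frac{G_n(I_i)}{H_n(I_i)}.$$

For exact observations, $\rho_i=\hat w_{i,n}/w_i$. By the Glivenko–Cantelli theorem with integrable weights, the distribution function of $H_n$ converges to $F$ uniformly, almost surely. Integrating $D\le n$ against $H_n$ gives

$$\frac1n\sum_{i=1}^n\rho_i^{-1}\le1+o(1).\tag{4.16}$$

Fix $\varepsilon>0$. Let $J$ consist of all $i\le n$ except those with $A_i=1$ and $S(Z_i)<\varepsilon$, and those with $A_i=2$ and $F(Z_i)<\varepsilon$. Then $|J|/n\ge1-2\varepsilon-o(1)$.

The exact observations contribute at most $\int K\,dG_n$ to $n^{-1}\sum_J\rho_i$. By Glivenko–Cantelli again, the right-censored ones contribute

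$$(1+o(1))\int\frac1n\sum_{i\in J,\ A_i=1}\frac{\mathbb 1_{\{Z_i<t\}}}{S(Z_i)}\,dG_n(t)\le\int F_R\,dG_n+o(1).$$

In the same way, the left-censored ones contribute at most $\int S_L\,dG_n+o(1)$. Since $K+F_R+S_L=1$, we get $n^{-1}\sum_J\rho_i\le1+o(1)$.

Put $e_i=\rho_i+\rho_i^{-1}-2\ge0$. With (4.16), we obtain $\limsup n^{-1}\sum_Je_i\le4\varepsilon$. As $\varepsilon$ is arbitrary, $n^{-1}\sum_{A_i=0}e_i\to0$. Now (4.15) follows from $|\rho_i-1|\le e_i+\sqrt{e_i}$.

**Second step: a maximal bound.** Let $\psi\ge0$ be such that $T=w\psi(X,Z)$ is integrable. We show that

$$\mathbb E\Big[\limsup_n\frac1n\sum_{i=1}^n\hat w_{i,n}\psi(X_i,Z_i)\Big]\le C\,\mathbb ET.\tag{4.17}$$

Let $N$ run through $1,2,4,\dots$. If $N/2<\tau_n\le N$, then (4.2) with $s=\tau_n$ gives

$$\frac1n\sum_{i=1}^n\hat w_{i,n}\psi(X_i,Z_i)\le\frac2N\sum_{\tau_i\le N}\big(2+W^-(Z_i)+W^+(Z_i)\big)T_i.$$

Almost surely $\max_{\tau_i\le N}T_i\le N$ for all large $N$, because $\mathbb ET<\infty$. Let $Q$ be the law of $(Z,T)$, and put

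$$\Delta_N=\frac1N\sum_{\tau_i\le N}W^-(Z_i)T_i\mathbb 1_{\{T_i\le N\}}-\int W^-(u)\,x\,\mathbb 1_{\{x\le N\}}\,Q(du,dx).$$

This is a compensated Poisson integral. Its integrand is predictable in the variable $u$, since $W^-(u)$ depends only on points strictly to the left of $u$. The isometry for such integrals, a consequence of the Mecke formulas [7, Chapter 4], and (4.3) give

$$\mathbb E\Delta_N^2=\frac1N\int\mathbb E[W^-(u)^2]\,x^2\mathbb 1_{\{x\le N\}}\,Q(du,dx)\le\frac CN\,\mathbb E\big[T^2\mathbb 1_{\{T\le N\}}\big].$$

The sum over dyadic $N$ is at most $C\,\mathbb ET$, so $\Delta_N\to0$ almost surely. Hence

$$\limsup_N\frac1N\sum_{\tau_i\le N}W^-(Z_i)T_i\le\int W^-(u)\,x\,Q(du,dx).$$

The right side has expectation at most $C\,\mathbb ET$. The term $W^+$ is handled by reflection, and the constant term by the ordinary strong law. This proves (4.17).

**Third step: truncation.** Split the sum in (4.14) according to whether $w_i|\varphi(X_i,Z_i)|\le m$ or not.

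The first part is at most $m$ times the expression in (4.15). That expression is bounded by 2, so this part tends to zero almost surely and in mean.

In the second part, use $|\hat w_{i,n}-w_i|\le\hat w_{i,n}+w_i$. By (4.17), the expectation of its upper limit is at most

$$C\,\mathbb E\big[w|\varphi|\,\mathbb 1_{\{w|\varphi|>m\}}\big].$$

By Theorem 4.1 and exchangeability, the same bound holds for its expectation at each $n$. Letting $m\to\infty$ proves (4.14). The last statement follows from the ordinary strong law and (2.1). $\square$

**Remark.** Suppose $K(Y)>0$ almost surely and $\varphi$ is bounded. Then the almost sure convergence (4.14) holds for *every* self-consistent solution. Indeed, $H_n$ is then carried by the exact observations, where $D=n$, so the first step still applies. Truncating $w_i$ in (4.15) gives $n^{-1}\sum(w_i-\hat w_{i,n})^+\to0$. Finally, $n^{-1}\sum\hat w_{i,n}\le1=\lim n^{-1}\sum w_i$.

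### 4.3. Consistency of least squares

Assume $\mathbb P(A=0)>0$, and put

$$\mu_*(\cdot)=\mathbb P(X\in\cdot\,,\ K(Y)>0),\qquad\mathcal R_*(x)=\mathbb E(Y\mid X=x,\ K(Y)>0).$$

If $K(Y)>0$ almost surely, these are the law of $X$ and the regression function $\mathcal R$. Let $\mathcal V_n$ be the Vapnik–Chervonenkis dimension of the subgraphs of $\mathcal F_n$. As usual, we assume that the minimizers exist and that they and the suprema below are measurable.

**Theorem 4.3.** *Assume $C_1$, $C_2$ and $\mathbb EY^2<\infty$. Suppose that $|f|\le B$ for all $f\in\bigcup_n\mathcal F_n$, where the function $B$ satisfies $\mathbb EB(X)^2<\infty$, and that*

$$\frac{\mathcal V_n}n\to0,\qquad\inf_{f\in\mathcal F_n}\int|f-\mathcal R_*|^2d\mu_*\to0.$$

*Then $\int|\hat r_n-\mathcal R_*|^2d\mu_*\to0$ almost surely.*

**Proof.** By (2.1), $\mathcal L(f)=\mathbb E[w(Z-f(X))^2]$ equals $\int|f-\mathcal R_*|^2d\mu_*$ plus a constant. So it suffices to show that

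$$\sup_{f\in\mathcal F_n}|\mathcal L_n(f)-\mathcal L(f)|\to0\quad\text{a.s.}\tag{4.18}$$

By (4.14) with $\varphi(x,z)=(B(x)+|z|)^2$, we may replace $\hat w_{i,n}$ by $w_i$.

Restrict the losses $w(Z-f(X))^2$ to the event $\{w+B(X)+|Z|\le m\}$. They are then bounded by $m^3$, and Lipschitz in the truncation of $f$ to $[-m,m]$. Pollard's inequality and the covering bound for VC classes [3, Theorems 9.1 and 9.4] show that a uniform deviation larger than $\varepsilon$ has probability at most

$$\gamma(m,\varepsilon)^{\mathcal V_n+1}\exp\Big(-\frac{n\varepsilon^2}{128m^6}\Big)$$

for a finite constant $\gamma(m,\varepsilon)$. This is summable in $n$.

On the complementary event, the losses are dominated by the integrable variable $w\varphi(X,Z)$. By the strong law, their contribution to the upper limit in (4.18) tends to zero as $m\to\infty$. $\square$

Applied to the truncated class of [6], (4.18) gives the third step of the proof there. That is the only step which uses the positivity hypotheses $H_1$ and $H_3$. Under $C_1$ and $C_2$, both can therefore be replaced by $K(Y)>0$ almost surely. In that bounded setting, the Remark allows any self-consistent solution.

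Theorem 4.2 also applies to each entry of the normal equations. Thus weighted linear least squares converges almost surely to $(\mathbb EXX^\top)^{-1}\mathbb EXY$ whenever $K(Y)>0$ almost surely, the second moments are finite, and the matrix is invertible.

## 5. Counterexamples

Suppose $K>0$ on the support of $Y$. Then the mass of $G_n$ outside the exact observations tends to zero, and by the Remark all self-consistent solutions have the same limit. Nevertheless, Theorem 4.2 fails if we restore that mass or change the solution.

**Theorem 5.1.** *Let $Y\ge0$ have any continuous distribution with unbounded support. There is a censoring law satisfying $C_1$, with $K>0$ on $[0,\infty)$, such that almost surely:*

*(a) every sequence of NPMLEs satisfies $\displaystyle\limsup_n\int_0^\infty y\,dG_n(y)=\infty$;*

*(b) the weights of some sequence of self-consistent solutions satisfy $\displaystyle\limsup_n\frac1n\sum_{i=1}^n\hat w_{i,n}Z_i=\infty$.*

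This applies, for example, to an exponential $Y$. For the same data, the NPMLE weights give $n^{-1}\sum\hat w_{i,n}Z_i\to\mathbb EY$.

**Proof.** There are three steps.

**First step: the censoring law.** Let $U$ be uniform on $(0,1)$. The window $(L,R)$ has a random kind, and the kind, $U$ and $Y$ are independent. Stage $j\ge1$ has three kinds, each of probability $\pi_j$:

$$\mathrm I_j:\ (-U,\ a_j+\delta_jU),\qquad\mathrm{II}_j:\ (b_j+\delta_jU,\ b_j+\delta_jU),\qquad\mathrm{III}_j:\ (b_j+\delta_j+\delta_jU,\ a_{j+1}-U).$$

The remaining probability goes to $(-U,U)$.

Start with $\pi_1=1/8$ and $a_1>1$ such that $F(a_1)>0$. Given $a_j$ and $\pi_j$, put

$$\kappa_j=\tfrac12\pi_jS(a_j+1),\qquad b_j=a_j+1+j/\kappa_j.$$

Consider these properties of the first $n$ individuals.

1. At least $n\kappa_j$ are of kind $\mathrm I_j$ with $Y>a_j+1$.
2. One of kind $\mathrm I_j$ has $Y<a_1$, and one of kind $\mathrm{III}_j$ has $Y>b_j+2$.
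3. The individual of kind $\mathrm{II}_j$ with the smallest $U$ has $Y>b_j+1$.

Almost surely, properties 1 and 2 hold for all large $n$. Property 3 holds infinitely often, because the $U$'s have infinitely many lower records and are independent of the $Y$'s. None of these events involves the parameters still to be chosen. So we can choose $n_j$ such that, with probability at least $1-2^{-j}$, all three hold for some $n\in[j,n_j]$.

Next choose $\delta_j\in(0,1]$, $a_{j+1}>b_j+3$ and $\pi_{j+1}\in(0,\pi_j/2]$ so that the following has probability at least $1-2^{-j}$.

4. None of the first $n_j$ individuals belongs to a later stage or has $Y\in[a_j,a_j+\delta_j]\cup[a_{j+1}-1,\infty)$.

The resulting law satisfies $C_1$, and the kinds $\mathrm I_j$ make $K$ positive on $[0,\infty)$. By the Borel–Cantelli lemma, almost surely for all large $j$ there is $n\ge j$ with properties 1–4.

Fix such $j$ and $n$. By property 1, at least $n\kappa_j$ of the sets $I_i$ lie in $[a_j,\infty)$. So every self-consistent $G$ satisfies

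$$G[a_j,\infty)\ge\kappa_j.\tag{5.1}$$

**Second step: proof of (a).** Let $r>b_j$ be the smallest observation of kind $\mathrm{II}_j$. By properties 3 and 4, every observation in $[a_j,r]$, including $r$, is right-censored. So $D$ is nondecreasing on $[a_j,r]$ and jumps upward just after $r$.

For an NPMLE, (3.1) then gives $D<n$ on $[a_j,r]$, and hence $G_n[a_j,r]=0$. By (5.1),

$$\int_0^\infty y\,dG_n(y)\ge b_j\kappa_j\ge j.$$

**Third step: proof of (b).** By properties 2 and 4, there are exact observations below $a_1$ and above $b_j+2$. All left-censored observations exceed $a_1$, and all right-censored ones are below $b_j+1$. So every $I_i$ contains an exact observation.

Let $G$ maximize the likelihood among probability measures carried by the exact observations. The maximum is positive, so each of them has positive mass. Lagrange's condition gives $D=n$ at each of them, so $G$ is self-consistent.

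There is no exact observation in $[a_j,b_j]$. By (5.1),

$$\frac1n\sum_{i=1}^n\hat w_{i,n}Z_i=\int y\,dG(y)\ge b_j\kappa_j\ge j.\qquad\square$$

In (b) the weights sum to $n$ at the sample sizes considered. The divergent quantity is therefore the least squares estimator over the constant functions.

## 6. Conclusion

Under continuous independent double censoring, the maximum likelihood weights obey a strong law for every integrable function, as the Kaplan–Meier weights do. Least squares over classes with a square-integrable envelope is then strongly consistent without a bounded response or a lower bound on $S_R-S_L$. For unbounded variables, two choices matter: the self-consistent solution should maximize the likelihood, and only its mass at the exact observations should be used. Distributions with atoms and rates of convergence are not treated here.
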